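# A sharp threshold for log-Sobolev inequalities in network-driven Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Langevin Monte Carlo (LMC) with step size $h$ for a smooth, $m$-strongly log-concave target, when the drift is replaced by neural networks with error at most $\delta+G|x|$. The iterates are sub-Gaussian for every $G<m$. We ask for which $G$ they satisfy a log-Sobolev inequality, uniformly over the networks. As $h\to0$, the critical slope is $(\kappa_*+o(1))\,m/\log^2(1/(mh))$. Here $\kappa_*=2$ if the network may change from step to step. If all steps share one network and the dimension is at least two, then $\kappa_*=\varpi^2/2=3.437\ldots$, where $\varpi$ is the lemniscate constant. Above the threshold even the Poincaré inequality fails, already for a Gaussian target.

***2020 Mathematics Subject Classification*** 60E15, 60F10, 65C05, 68T07

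## 1 Introduction and scope

Miranda, Schütte, Sommer and Eigel [14] analyse ResNet-like samplers in which each block performs one LMC step with an approximate drift. Their central observation is that the intermediate laws stay sub-Gaussian if the drift error grows linearly, with slope below the convexity constant. No bound on the weights or Lipschitz constants of the blocks is needed.

Such a sampler is meant to produce large batches of independent outputs. Concentration of all Lipschitz statistics of a batch, uniformly in the batch size, is equivalent to a Poincaré inequality for the output law [9]. A log-Sobolev inequality (LSI) makes this concentration Gaussian. This work determines which slopes guarantee these two inequalities.

### 1.1 Related work

**Langevin Monte Carlo.** With the exact drift, the LSI propagates along the iteration [17], and sharp sub-Gaussian bounds for the invariant law are proved in [1]. Linearly growing errors are treated in [14]. The work [5] shows that errors which are small only in $L^p$ can prevent convergence to the target. Sub-Gaussianity does not settle our question, because a sub-Gaussian law convolved with a narrow Gaussian need not satisfy an LSI [4].

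**Non-reversible and non-convex dynamics.** LSIs for time marginals and invariant laws of non-reversible diffusions are proved in [10, 15, 16], under one-sided Lipschitz and dissipativity conditions. The recent work [18] gives dimension-free inequalities for gradient drifts that are dissipative at large separations. An error bound of order $G|x|$ provides neither a one-sided Lipschitz constant nor dissipativity at any fixed separation. We know of no earlier threshold of the kind found here.

**Origins of the method.** The action functional and the time-reversal identity come from Freidlin–Wentzell theory [8]. Our LSI criterion adapts the classical ground-state argument, see [7]. Comparing optimal paths with their chords is used for rough Hamilton–Jacobi equations in [6]. The slow turning of our extremal path is suggested by John's work on almost isometric maps [11].

### 1.2 Methodology

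For Borel maps $\Phi=(\phi_k)_{k\ge1}$ of $\mathbb R^d$ and independent standard normal vectors $\xi_k$, consider
$$Y_k=Y_{k-1}+h\phi_k(Y_{k-1})+\sqrt{2h}\,\xi_k,\qquad Y_0\sim\mu_0 .$$
The initial law is sub-Gaussian, and $Y_0$ is independent of the noise. We write $\mu_K^\Phi$ for the law of $Y_K$.

**Assumption 1.1.** The potential $V$ is $m$-strongly convex, and $\nabla V$ is $M$-Lipschitz.

**Assumption 1.2.** The sequence $\Phi$ is *admissible*: $|\phi_k(x)+\nabla V(x)|\le\delta+G|x|$ for all $k$ and $x$.

In the *untied* case every admissible sequence is allowed. In the *tied* case all $\phi_k$ coincide, as they do in the main theorems of [14]. For $G<m$ and small $h$, a tied chain converges in total variation to a unique invariant law, by Harris' theorem [13].

Let $C_{\rm P}(\mu)\le C_{\rm LS}(\mu)$ be the best constants in
$$\operatorname{Var}_\mu f\le C_{\rm P}\int|\nabla f|^2\,d\mu,\qquad \operatorname{Ent}_\mu f^2\le 2C_{\rm LS}\int|\nabla f|^2\,d\mu,$$
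for bounded Lipschitz $f$. We study these constants through the most likely paths to distant points. They stay bounded unless such a path can finish with a step that uses no noise. Whether this is possible is a deterministic question.

### 1.3 Contribution

- We prove a uniform LSI for LMC with an unbounded, merely measurable drift error.
- We construct ReLU networks showing that the allowed slope is asymptotically optimal, including its constant.
- We show that weight tying raises the critical slope by the asymptotic factor $\varpi^2/4=1.718\ldots$ when $d\ge2$.

### 1.4 Main result

Let $\varpi=\int_0^{\pi/2}(\sin\varphi)^{-1/2}d\varphi=2.622\ldots$, and set
$$\kappa_*=\begin{cases}2&\text{in the untied case},\\ \varpi^2/2&\text{in the tied case with } d\ge2,\\ \infty&\text{in the tied case with } d=1.\end{cases}$$

**Theorem 1.3 (Sharp threshold).** *Let $\kappa\in(0,\infty)$ with $\kappa\ne\kappa_*$, and let*
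$$G=\frac{\kappa\, m}{\log^2(1/(mh))}.$$
*There is $t_0>0$, depending only on $\kappa$ and $M/m$, such that the following holds when $mh<t_0$.*

*(i) Let $\kappa<\kappa_*$. For every $V$ as in Assumption 1.1, every $\delta\ge0$ and every sub-Gaussian $\mu_0$, there are $C,K_0<\infty$ such that*
$$C_{\rm LS}(\mu_K^\Phi)\le C\qquad\text{for all }K\ge K_0\text{ and all admissible }\Phi .$$
*In the tied case the invariant laws obey the same bound.*

*(ii) Let $\kappa>\kappa_*$, $V(x)=m|x|^2/2$ and $\delta=0$. For every sub-Gaussian $\mu_0$ and all large $K$,*
$$\sup_\Phi C_{\rm P}(\mu_K^\Phi)=\infty,$$
*where the supremum runs over admissible ReLU networks. In the tied case there is also a single admissible Borel drift whose invariant law satisfies no Poincaré inequality.*

Thus, apart from tied chains on the line, every fixed slope $G>0$ becomes too large as $h\to0$. In [14, Theorem 5.4] the slope is proportional to the accuracy $\varepsilon$, and the choice $\varepsilon\asymp\sqrt h$ lies below the threshold. The fixed slope $\sqrt{M^2-m^2}$ in [14, Theorem 6.4] lies above it when $M>m$ and $d\ge2$.

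The constants have a geometric meaning. Let $\beta(\tau)$ be the normalised mean noise over the last $(mh)^{-\tau}$ steps of a most likely path. A drift error of the above size permits $|\beta'|\le2\sqrt{\kappa|\beta|}$. For a Gaussian target, $\beta$ must join $0$ to a vector of length $2$. Untied networks can use the straight segment. With tied networks, competing paths may take any number of steps, and this confines $\beta$ to the sphere with that segment as diameter. The length of a semicircle in the metric $|d\beta|/\sqrt{|\beta|}$ gives $\varpi$.

**Remark 1.4 (Dependence on the dimension).** The constant in (i) comes from a compactness argument and may depend on $d$ and $h$. Dependence on $d$ is unavoidable. Take $\phi(x)=-mx+G|x|\operatorname{sign}(x_1)e_1$ and a standard normal $Y_0$. The first coordinate is symmetric, and
$$\mathbb E|Y_{k+1,1}|\ge(1-mh)\,\mathbb E|Y_{k,1}|+hG\,\mathbb E|Y_k|.$$
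The other coordinates are independent Gaussians with limiting variance at least $1/m$. Hence $\liminf_k\operatorname{Var}Y_{k,1}\ge G^2(d-2)/m^3$. This also shows that the variance proxy in [14, Proposition 5.3] needs a dimension-dependent term. We use only qualitative sub-Gaussianity, which is reproved below.

### 1.5 Structure of the paper

Section 2 fixes notation, and Section 3 introduces the scaling limit. Sections 4 and 5 treat the two parts of Theorem 1.3. The proofs are collected in Appendix A.

## 2 Definitions and notation

### 2.1 The normalised chain

Put
$$t=mh,\qquad L=\log(1/t),\qquad \gamma=hG=\kappa t/L^2 .$$
We always assume $Mh\le1/2$ and $\gamma\le t/2$. Let $\mathcal U$ be the class of $t$-strongly convex functions $U$ with $Mh$-Lipschitz gradient and $\min U=U(0)=0$. For $U\in\mathcal U$, the map $T=\mathrm{id}-\nabla U$ is $(1-t)$-Lipschitz.

Move the minimiser of $V$ to the origin and divide the chain by $\sqrt{2h}$. This changes $\delta$ and $\mu_0$, and divides $C_{\rm P}$ and $C_{\rm LS}$ by $2h$. For some $U\in\mathcal U$ the chain becomes
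$$X_k=F_k(X_{k-1})+\xi_k,\qquad |F_k(x)-T(x)|\le\delta+\gamma|x| .$$
In particular,
$$|F_k(x)|\le(1-t/2)|x|+\delta. \tag{2.1}$$
In Sections 2 and 3 and their proofs, constants may depend on all the data except $k$ and $\Phi$.

### 2.2 Log-densities

For $k\ge1$, the density of $X_k$ is $p_k=(2\pi)^{-d/2}e^{-u_k/2}$, where
$$u_k(z)=-2\log\mathbb E\,e^{-|z-F_k(X_{k-1})|^2/2}\ge0 .$$
The noise used in the last step is measured by
$$s_k(z)=\mathbb E\big[|\xi_k|^2\,\big|\,X_k=z\big],$$
which Bayes' formula defines for every $z$.

**Lemma 2.1.** *We have $\mathbb E\,e^{|X_k|^2/C}\le2$. The function $\sqrt{u_k}$ is $1$-Lipschitz, and*
$$|z|^2/C-C\le u_k(z)\le(|z|+C)^2 .$$

## 3 Scaling limits of perturbed Langevin Monte Carlo

An LSI holds as soon as distant points can only be reached with a large last increment.

**Proposition 3.1 (Criterion for the LSI).** *For each $\alpha>0$ there is $C_\alpha<\infty$ with the following property. If $s_k(z)\ge\alpha|z|^2$ for all $|z|\ge1/\alpha$, then $C_{\rm LS}(p_k)\le C_\alpha$.*

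To examine distant points, take a sequence of admissible chains with the same data, indexed by $n$, and numbers $K_n,R_n\to\infty$. We count steps backwards from $K_n$ and put
$$\widetilde F_i^n(x)=R_n^{-1}F^n_{K_n-i}(R_nx).$$

**Proposition 3.2 (Scaling limit).** *Along a subsequence, for every $i\ge0$,*
$$R_n^{-2}u^n_{K_n-i}(R_n\,\cdot)\to S_i\quad\text{locally uniformly},\qquad |z|^2/C\le S_i(z)\le|z|^2 .$$
*Let $\mathcal G_i$ be the set of accumulation points of sequences $(x_n,\widetilde F_i^n(x_n))$ along this subsequence. Then the following hold.*

*(a) For all $x$ and $z$,*
$$S_i(z)\le S_{i+1}(x)+\limsup_n\sup_{|x'-x|\le1/R_n}|z-\widetilde F^n_i(x')|^2 .$$

*(b) For each $z$ there is $(x,f)\in\mathcal G_i$ with*
$$S_i(z)\ge S_{i+1}(x)+|z-f|^2 .$$
*If $i=0$ and $s^n_{K_n}(R_nz_n)=o(R_n^2)$ for some $z_n\to z$, one can take $f=z$.*

*(c) If the chains are tied, all $S_i$ coincide.*

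## 4 Log-Sobolev inequalities below the threshold

Paths are indexed backwards in time, so $z_0$ is the endpoint. Given $U\in\mathcal U$, define
$$\zeta_i=z_i-T(z_{i+1}),\qquad c_i^\pm(z)=\big(|\zeta_i|\pm\gamma|z_{i+1}|\big)_+^2 .$$
These are the costs of a step under the least and the most favourable drift error.

**Definition 4.1 (Critical path).** A square-summable path $(z_i)_{i\ge0}$ with $|z_0|=1$ is *critical* if it has the following properties.

- **(P1)** $c_0^-(z)=0$.
- **(P2)** $\sum_{i\ge0} c_i^-(z)\le\sum_{i\ge0} c_i^+(z')$ whenever $z'_0=z_0$ and $z_i'\to0$.
- **(P3)** $\sum_{i<\ell}c_i^-(z)\le\sum_{i<j}c_i^+(z')$ whenever $z_0'=z_0$ and $z'_j=z_\ell$. Here $j=\ell\ge1$ in the untied case, while $j,\ell\ge1$ are arbitrary in the tied case.

**Proposition 4.2.** *If $\limsup_{K\to\infty}\sup_\Phi C_{\rm LS}(\mu_K^\Phi)=\infty$, then some $U\in\mathcal U$ has a critical path.*

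**Proposition 4.3.** *Let $\kappa<\kappa_*$. If $t$ is small enough in terms of $\kappa$ and $M/m$, then no $U\in\mathcal U$ has a critical path.*

Together these prove Theorem 1.3(i). The statement on invariant laws follows because the LSI passes to limits in total variation.

## 5 Failure of the Poincaré inequality above the threshold

It suffices to take $d=1$ in the untied case and $d=2$ in the tied case. Further coordinates can be given the exact drift, and passing to a marginal does not increase $C_{\rm P}$. The drift error will favour one route to a distant point and oppose all others.

### 5.1 The favoured route

Now $T(x)=ax$ with $a=1-t=e^{-\lambda}$. Fix $\epsilon>0$ with $(1-2\epsilon)\kappa>\kappa_*$, and put
$$w=(1-2\epsilon)\gamma,\qquad w'=(1-\epsilon)\gamma,\qquad y=e_1,$$
$$W_\ell=\sum_{i<\ell}a^{2i},\qquad W=\frac1{1-a^2},\qquad N=\Big\lfloor\frac1{\lambda L}\Big\rfloor .$$

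In the untied case, let $\Gamma$ be the segment from $0$ to $y/W$. In the tied case, let it be the upper semicircle on this segment. In both cases $|b|$ increases along $\Gamma$, and
$$\int_\Gamma|b|^{-1/2}\,|db|=\sqrt{2\kappa_*/W}.$$
Travel along $\Gamma$, leaving $0$ immediately, at speed $\sigma(|b|)$, where
$$\sigma(r)^2=\chi(r)+2wr,\qquad \chi(r)=r^2-(r-w)_+^2 .$$
We have $\sigma(r)^2\ge2wr$, and $\sigma(r)^2=4wr-w^2$ for $r\ge w$. Also $wW\sim(1-2\epsilon)\kappa/(2L^2)\to0$ as $t\to0$. By dominated convergence, the journey takes time
$$(1+o(1))\,L\sqrt{\frac{\kappa_*}{(1-2\epsilon)\kappa}} .$$
For small $t$ this is less than $\log W_N\sim L$.

Let $b_\ell$ be the position at time $\log W_\ell$, resting at the endpoint after arrival. Then $b_1=0$, $b_2\neq0$, and $b_\ell=y/W$ for $\ell\ge N$. Write $b_\ell=(y+\theta_\ell)/(2W)$, so that $|\theta_\ell|\le1$, with equality in the tied case. Define
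$$x_\ell=a^{-\ell}(y-W_\ell b_\ell)=\cosh(\ell\lambda)\,y-\sinh(\ell\lambda)\,\theta_\ell,\qquad A_\ell=W_\ell|b_\ell|^2. \tag{5.1}$$
Thus $ax_1=y$, and $x_\ell=a^\ell y$ for $\ell\ge N$. For $\ell\le N$ we have $|x_\ell-y|=O(1/L)$. Finally, set $\rho=\min\{\epsilon\gamma|b_2|/2,\ t^3/8\}>0$.

**Lemma 5.1 (Cost of the route).** *There are distinct points $z_\ell$, $\ell\ge1$, with $|z_\ell-x_\ell|\le w'$ and with $z_\ell=x_\ell$ for $\ell\ge N$, such that the sums $H_\ell=\sum_{1\le i<\ell}|z_i-ax_{i+1}|^2$ satisfy*
$$H_\ell\le A_\ell+2w(\ell-1)|b_\ell|+\rho\quad(\ell<N),\qquad H_\infty\le \frac1W+2w(N-1)|b_N|+\rho .$$

### 5.2 Detours

Let $r_0=N\lambda(1-\frac1{2\sqrt L})$. For small $t$, the points $a^\ell y$ with $\ell\ge N$ have distance more than $r_0$ from $y$. Define a field $g$ that vanishes outside the open ball $B(y,r_0)$. Inside this ball, set $g=y$ in the untied case. In the tied case, set $g(y)=0$ and
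$$g(x)=\big(\cos\tfrac\varphi2,\ \sin\tfrac\varphi2\big),$$
where $\varphi\in[0,\pi]$ is the angle between $y-x$ and $y$. In both cases $b\cdot g\ge0$ for all $b\in\Gamma$. In the tied case, $g(x)=b_\ell/|b_\ell|$ inside the ball when $y-x$ has direction $\theta_\ell$ and $\ell\ge2$.

Let $\mathcal H$ be the closure of the graph of $x\mapsto ax-w'g(x)$.

For $1\le\ell<N$, a *detour from $\ell$* is a sequence $(q_i,f_i)_{1\le i\le j}$ with $(q_i,f_i)\in\mathcal H$ for $i<j$ and $f_j=ax_\ell$. We exclude $j=\ell=1$, and in the untied case we require $j=\ell$. A *detour from $\infty$* is a bounded infinite sequence in $\mathcal H$, with $j=\infty$. With $q_0=y$, the *cost* of a detour is $\sum_{0\le i<j}|q_i-f_{i+1}|^2$.

**Lemma 5.2 (Cost of a detour).** *For small $t$, every detour from $\ell\in\{1,\dots,N-1,\infty\}$ costs at least $H_\ell+\rho$.*

### 5.3 The perturbed chain

Fix such a $t$. For large $R$, start from the map $x\mapsto ax-Rw'g(x/R)$. For $1\le\ell<N$, its *$\ell$-th modification* replaces the values on the closed unit ball around $Rz_\ell$ by the constant $Rax_\ell$.

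In the untied chain with $K$ steps, the $\ell$-th modification is made only at step $K-\ell+1$. In the tied chain, all modifications are made at every step. In both cases the error $F_k-T$ is supported in $B(Ry,R/2)$ and is bounded by $(1-\epsilon/2)\gamma|x|$. So the chain is admissible with $\delta=0$.

**Proposition 5.3.** *Let $K_n,R_n\to\infty$, and use the above chain with $K=K_n$ and $R=R_n$. Along a subsequence, $C_{\rm P}(p^n_{K_n})\ge e^{cR_n^2}$ for some $c>0$.*

Theorem 1.3(ii) is deduced from this at the end of Appendix A.

## 6 Conclusion

A linear bound on the drift error preserves Gaussian tails for all $G<m$. It guarantees uniform Poincaré and log-Sobolev inequalities only for $G$ up to order $m/\log^2(1/(mh))$, except for tied chains on the line. The leading constant depends on whether the blocks share their weights. We have not determined the behaviour at $\kappa=\kappa_*$, or the size of the constant in Theorem 1.3(i).

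## A Proofs of main results

### A.1 Preliminaries

**Proof of Lemma 2.1.** Let $\|X\|_\psi=\inf\{c>0:\mathbb E\,e^{|X|^2/c^2}\le2\}$. By (2.1),
$$\|X_k\|_\psi\le(1-t/2)\|X_{k-1}\|_\psi+C.$$
Hence $X_k$ and $Z=F_k(X_{k-1})$ have uniformly bounded norms.

Bayes' formula gives $\nabla u_k(z)=2\,\mathbb E[\xi_k\mid X_k=z]$ and $\mathbb E[e^{|\xi_k|^2/2}\mid X_k=z]=e^{u_k(z)/2}$. By Jensen's inequality,
$$|\nabla u_k|^2\le4s_k\le4u_k, \tag{A.1}$$
so $\sqrt{u_k}$ is $1$-Lipschitz. The upper bound now follows from $u_k(0)\le\mathbb E|Z|^2$. The lower bound follows from $e^{-u_k(z)/2}\le\mathbb P(|Z|\ge|z|/2)+e^{-|z|^2/8}$. ∎

### A.2 Scaling limits of perturbed Langevin Monte Carlo

**Proof of Proposition 3.1.** We drop the index $k$, let constants depend on $\alpha$, and write $\mathcal E(f)=\int|\nabla f|^2p$. Differentiating the Gaussian kernel gives $\Delta p/p=s-d$. With (A.1),
$$\frac{\Delta\sqrt p}{\sqrt p}=\frac{\Delta p}{2p}-\frac{|\nabla\log p|^2}4\ge\frac s4-\frac d2\ge\frac\alpha4|z|^2-C .$$
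For $f\in C_c^\infty$ and $\psi=f\sqrt p$, integration by parts gives
$$\mathcal E(f)=\int|\nabla\psi|^2+\int\psi^2\,\frac{\Delta\sqrt p}{\sqrt p}.$$
Therefore
$$\int|\nabla\psi|^2+\int|z|^2f^2p\le C_1\Big(\mathcal E(f)+\int f^2p\Big). \tag{A.2}$$

Suppose $\int\psi^2=1$. The Euclidean LSI [12, Theorem 8.14] gives $\int\psi^2\log\psi^2\le\pi^{-1}\int|\nabla\psi|^2$. Lemma 2.1 gives $-\log p\le C(1+|z|^2)$. Hence
$$\operatorname{Ent}_pf^2=\int\psi^2\log\psi^2-\int\psi^2\log p\le C\mathcal E(f)+C ,$$
which is a defective LSI. This inequality and (A.2) extend to bounded Lipschitz $f$ by approximation.

Let $B$ be the centred ball of radius $\sqrt{2C_1}$. By (A.2),
$$\int f^2p\le2\int_Bf^2p+\mathcal E(f).$$
On $B$, the density $p$ lies between two positive constants independent of $k$ and $\Phi$. Subtract from $f$ its Lebesgue mean on $B$ and apply the Poincaré inequality of the ball. This gives $C_{\rm P}(p)\le C$. A defective LSI and a Poincaré inequality imply an LSI whose constant depends only on theirs [3, Proposition 5.1.3]. ∎

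**Proof of Proposition 3.2.** The limits and their bounds follow from Lemma 2.1, the Arzelà–Ascoli theorem and a diagonal argument. For $k=K_n-i\ge2$ we use
$$e^{-u_k(z)/2}=(2\pi)^{-d/2}\int e^{-(u_{k-1}(x)+|z-F_k(x)|^2)/2}\,dx. \tag{A.3}$$

(a) Evaluate (A.3) at $R_nz$ and restrict the integral to the unit ball around $R_nx$.

(b) Let $z_n\to z$ and evaluate (A.3) at $R_nz_n$. The normalised integrand is the conditional density of $X_{k-1}$ given $X_k=R_nz_n$. By Lemma 2.1, the set $\{|x|>C'R_n\}$ has conditional probability at most $1/4$ for a suitable $C'$. By Markov's inequality, the set
$$\{x:|R_nz_n-F_k(x)|^2>2s_k(R_nz_n)\}$$
has conditional probability at most $1/2$. The complement of these two sets has volume $O(R_n^d)$ and carries at least a quarter of the integral. It therefore contains a point $R_nx_n$ with
$$u_{k-1}(R_nx_n)+|R_nz_n-F_k(R_nx_n)|^2\le u_k(R_nz_n)+O(\log R_n).$$
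The sequence $(x_n,\widetilde F^n_i(x_n))$ is bounded. Any of its accumulation points has the asserted properties.

(c) Fix $i,i'\ge0$, $\eta>0$ and $j\ge1$. Write $R=R_n$, $k=K_n-i$ and $k'=K_n-i'$. Let $E$ be the event that $|X_{k-l}|>\eta R$ for all $1\le l\le j$. By (2.1),
$$\sum_{l=1}^j|X_{k-l}|\le\frac2t\Big(|X_{k-j}|+\sum_{l=1}^{j-1}(|\xi_{k-l}|+\delta)\Big).$$
The bracket is a sum of $j$ independent, uniformly sub-Gaussian variables. On $E$, the sum of their squares is at least $j(t\eta R/2)^2$. Hence $\mathbb P(E)\le2^je^{-cj\eta^2R^2}$, with $c>0$ independent of $j,\eta,n$.

Let $P^l$ be the $l$-step transition density. It does not depend on time because the chain is tied. On $\{|x|\le\eta R\}$, Lemma 2.1 gives $p_{k-l}\le e^{(\eta R+C)^2/2}p_{k'-l}$. Thus
$$p_k(Rz)\le\mathbb P(E)+\sum_{l=1}^j\int_{|x|\le\eta R}p_{k-l}(x)P^l(x,Rz)\,dx\le\mathbb P(E)+je^{(\eta R+C)^2/2}p_{k'}(Rz).$$
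It follows that $S_i(z)\ge\min\{2cj\eta^2,\ S_{i'}(z)-\eta^2\}$. Let $j\to\infty$, then $\eta\to0$, and exchange $i$ and $i'$. ∎

### A.3 Log-Sobolev inequalities below the threshold

**Proof of Proposition 4.2.** Apply Proposition 3.1 with $\alpha=1/n$. We obtain admissible chains, times $K_n\ge n$ and points $y_n$ such that $R_n=|y_n|\ge n$ and $s^n_{K_n}(y_n)<R_n^2/n$.

Pass to a subsequence along which Proposition 3.2 applies, $y_n/R_n\to z_0$, and $R_n^{-2}U(R_n\cdot)$ converges locally in $C^1$. The limit belongs to $\mathcal U$, and we call it $U$ again. Every $(x,f)\in\mathcal G_i$ then satisfies $|f-T(x)|\le\gamma|x|$.

Repeated use of Proposition 3.2(b) gives a path with (P1) and
$$S_i(z_i)\ge S_{i+1}(z_{i+1})+c_i^-(z).$$
This path is bounded, and $\sum_i c_i^-(z)\le S_0(z_0)$. Since
$$|z_i|\le(1-t/2)|z_{i+1}|+c_i^-(z)^{1/2},$$
Young's convolution inequality shows that it is square-summable.

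For any other path, part (a) gives $S_i(z_i')\le S_{i+1}(z'_{i+1})+c_i^+(z')$. Sum the two families of inequalities. Then (P2) follows from $S_j(z'_j)\le|z'_j|^2\to0$. Property (P3) follows directly in the untied case, and from part (c) in the tied case. ∎

**Proof of Proposition 4.3.** Suppose critical paths exist along a sequence $t\to0$. The dimension may vary within the case considered. Implied constants depend only on $\kappa$ and $M/m$, and $\|\cdot\|$ is the $\ell^2$ norm of a sequence.

*Step 1: long time scales.* For a square-summable path,
$$|z_i|\le\sum_{k\ge i}(1-t)^{k-i}|\zeta_k|,$$
so $\|z\|\le\|\zeta\|/t$. For square-summable competitors, (P2) and Minkowski's inequality therefore give
$$(1-\gamma/t)\|\zeta\|\le(1+\gamma/t)\|\zeta'\|. \tag{A.4}$$
Put $D_i=z_i-z_{i+1}$ and $v_i=\nabla U(z_{i+1})$, so that $\zeta_i=D_i+v_i$. Then
$$|\zeta_i|^2=|D_i-v_i|^2+4v_i\cdot D_i,\qquad 0\le U(z_i)-U(z_{i+1})-v_i\cdot D_i\le\tfrac{Mh}2|D_i|^2. \tag{A.5}$$

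Choose the competitor $z'_{i+1}=(\mathrm{id}+\nabla U)^{-1}(z_i')$. It decays geometrically and has $D_i'=v_i'$. By (A.5), $\|\zeta'\|^2\le4U(z_0)=O(t)$. Hence (A.4) yields
$$\|\zeta\|^2\le4U(z_0)+O(t/L^2),\qquad \|D\|\le\|\zeta\|+Mh\|z\|=O(\sqrt t).$$
Summing (A.5) for the critical path, and using the Cauchy–Schwarz inequality, we obtain
$$\sum_i|D_i-v_i|^2=O(t/L^2),\qquad |z_i-z_0|=O(\sqrt{it}). \tag{A.6}$$

*Step 2: comparison with chords.* Let $v=\nabla U(z_0)$, so $t\le|v|\le Mh$. Define
$$\eta_i=D_i+v,\qquad b_\ell=\frac1\ell\sum_{i<\ell}\eta_i,\qquad \omega_\ell=\gamma+Ct\sqrt{\ell t}.$$
By (A.6), we can choose $C$ so that $|\nabla U(x)-v|+\gamma|x|\le\omega_\ell$ on the convex hull of $z_0,\dots,z_\ell$. Apply (P3) to the chord from $z_\ell$ to $z_0$ with $j$ equal steps. This gives
$$|b_\ell|\le\Big(\frac1\ell\sum_{i<\ell}|\eta_i|^2\Big)^{1/2}\le\omega_\ell+\sqrt{\frac j\ell}\,\Big(\Big|\frac\ell j(b_\ell-v)+v\Big|+\omega_\ell\Big). \tag{A.7}$$

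Let $Q_\ell=\sum_{i<\ell}|\eta_i-b_\ell|^2$. The choice $j=\ell$ shows that $Q_\ell/\ell\le4\omega_\ell(|b_\ell|+\omega_\ell)$. The updating formula for a sample variance reads
$$Q_{\ell+1}-Q_\ell=\ell(\ell+1)|b_{\ell+1}-b_\ell|^2 .$$
For $p<q$, the Cauchy–Schwarz inequality and summation by parts give
$$|b_q-b_p|^2\le\sum_{\ell=p}^{q-1}\frac1\ell\cdot\sum_{\ell=p}^{q-1}\frac{Q_{\ell+1}-Q_\ell}{\ell+1}\le\Big(1+\log\frac qp\Big)\Big(\frac{Q_q}q+\sum_{\ell=p}^{q-1}\frac{Q_\ell}{\ell(\ell+1)}\Big).$$
Consequently,
$$|b_q-b_p|\le2\Big(1+\log\frac qp\Big)\sqrt{\omega_q\Big(\max_{p\le\ell\le q}|b_\ell|+\omega_q\Big)}. \tag{A.8}$$

*Step 3: the endpoints.* Put $\ell_1=\lfloor1/(tL^6)\rfloor$ and $\ell_2=\lfloor1/(tL)\rfloor$. Then
$$\omega_{\ell_1}=(\kappa+o(1))\,t/L^2,\qquad\omega_{\ell_2}=O(t/\sqrt L).$$
By (P1), $|b_1|\le\omega_1=o(t)$. Let $B=\max_{\ell\le\ell_1}|b_\ell|$. Inequality (A.8) with $p=1$ gives
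$$B\le\omega_1+O(L)\sqrt{\omega_{\ell_1}(B+\omega_{\ell_1})},$$
so $B=O(t)$. Repeat this with $p=\ell_1$ and $q\le\ell_2$, where $\log(q/p)=O(\log L)$. We find $\max_{\ell\le\ell_2}|b_\ell|=O(t)$ and $|b_{\ell_2}-b_{\ell_1}|=o(t)$.

Since $\eta_i-2v=(D_i-v_i)+(v_i-v)$, estimate (A.6) gives
$$|b_{\ell_2}-2v|\le O\Big(\sqrt{t/(L^2\ell_2)}\Big)+\omega_{\ell_2}=o(t).$$
Thus $b_{\ell_1}=2v+o(t)$.

*Step 4: the limiting curve.* Let $\Pi b\in\mathbb R\times[0,\infty)$ consist of the component of $b$ along $v$ and the length of its orthogonal part. The map $\Pi$ is $1$-Lipschitz and preserves norms. Consider the curves
$$\tau\longmapsto t^{-1}\,\Pi b_{\lfloor\ell_1^\tau\rfloor},\qquad\tau\in[0,1].$$
They are bounded. By (A.8) and $\log\ell_1\sim L$, they are uniformly Lipschitz up to an additive error $o(1)$. Along a subsequence, $|v|/t\to\nu\ge1$ and the curves converge uniformly to a Lipschitz curve $\beta$. With $\bar v=(\nu,0)$, Step 3 and (A.8) give
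$$\beta(0)=0,\qquad\beta(1)=2\bar v,\qquad|\beta'|\le2\sqrt{\kappa|\beta|}\quad\text{a.e.}$$
Hence
$$I:=\int_{\{\beta\ne0\}}\frac{|\beta'|}{\sqrt{|\beta|}}\,d\tau\le2\sqrt\kappa .$$
Any curve with these endpoints has $I\ge2\sqrt{2\nu}$. So $\kappa\ge2$, which settles the untied case.

In the tied case, fix $\tau>0$. Then $\ell=\lfloor\ell_1^\tau\rfloor\to\infty$, so $j/\ell$ in (A.7) may tend to any $r>0$. For $\beta=\beta(\tau)$ we obtain
$$|\beta|^2\le\inf_{r>0}\Big(\frac{|\beta-\bar v|^2}r+2(\beta-\bar v)\cdot\bar v+r\nu^2\Big)=|\beta|^2-\big(|\beta-\bar v|-\nu\big)^2 .$$
Thus $\beta$ lies on the upper semicircle from $0$ to $2\bar v$, and it covers this semicircle by continuity. Therefore $I\ge\sqrt{2\nu}\,\varpi$, which forces $\kappa\ge\varpi^2/2$. If $d=1$, the second coordinate of $\beta$ vanishes, so no such curve exists for any $\kappa$. ∎

### A.4 Failure of the Poincaré inequality above the threshold

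**Proof of Lemma 5.1.** Let
$$\zeta_\ell=x_\ell-ax_{\ell+1}=a^{-\ell}(W_{\ell+1}b_{\ell+1}-W_\ell b_\ell).$$
Since $|b_\ell|$ is nondecreasing, $|\zeta_\ell|\ge a^\ell|b_{\ell+1}|$. Expanding the square gives
$$|\zeta_\ell|^2=A_{\ell+1}-A_\ell+a^{-2\ell}W_\ell W_{\ell+1}|b_{\ell+1}-b_\ell|^2. \tag{A.9}$$
The functions $\chi$ and $\sigma$ are increasing, and $\log(q/p)\le(q-p)/\sqrt{pq}$ for $0<p<q$. Hence
$$|b_{\ell+1}-b_\ell|\le\sigma(|b_{\ell+1}|)\log\frac{W_{\ell+1}}{W_\ell}\le\frac{a^{2\ell}\sigma(|b_{\ell+1}|)}{\sqrt{W_\ell W_{\ell+1}}}.$$
So the last term of (A.9) is at most $a^{2\ell}\sigma(|b_{\ell+1}|)^2$.

For $\ell<N$, obtain $z_\ell$ by moving from $x_\ell$ towards $ax_{\ell+1}$ through the distance $\min\{|\zeta_\ell|,a^\ell w\}$. Then
$$|z_\ell-ax_{\ell+1}|^2=|\zeta_\ell|^2-a^{2\ell}\chi(a^{-\ell}|\zeta_\ell|)\le A_{\ell+1}-A_\ell+2w|b_{\ell+1}| .$$
For $\ell\ge N$, the left side equals $A_{\ell+1}-A_\ell$. Since $A_1=0$ and $A_\ell\to1/W$, summation proves both bounds without the term $\rho$. A sufficiently small displacement of $z_1,\dots,z_{N-1}$ makes all points distinct and preserves the stated inequalities. ∎

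**Proof of Lemma 5.2.** Write $r_i=q_i-f_{i+1}$.

First let $\ell=1$, so that $f_j=y$ and $j\ge2$. Every $(q,f)\in\mathcal H$ satisfies $|f|\le(1-t/2)|q|$. Therefore
$$1\le(1-t/2)^{j-1}+\sum_{i<j}(1-t/2)^i|r_i| .$$
The Cauchy–Schwarz inequality gives $\sum_i|r_i|^2\ge t^3/8\ge H_1+\rho$.

Now let $2\le\ell<N$ and $b=b_\ell$. For $1\le i<j$, write $f_i=aq_i-w'g_i$. Then $|g_i|\le1$ and $b\cdot g_i\ge0$. Moreover $g_i=g(q_i)$ whenever $g$ is continuous at $q_i$. The cost does not involve $q_j$, so we set $q_j=x_\ell$ and $g_j=0$. For $i\le j$,
$$y=a^iq_i+\sum_{k<i}a^k(r_k-w'g_{k+1}). \tag{A.10}$$
With $E=\sum_{i<j}|r_i-a^ib|^2$, it follows that
$$\sum_{i<j}|r_i|^2=\Big[2b\cdot(y-a^jx_\ell)-W_j|b|^2\Big]+E+2w'\sum_{1\le i<j}a^{i-1}b\cdot g_i. \tag{A.11}$$

If $j=\ell$, the bracket equals $A_\ell$. In the tied case we have $b\cdot y=W|b|^2$, and hence $b\cdot x_\ell=a^\ell W|b|^2$. The bracket then equals
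$$A_\ell+W|b|^2(a^j-a^\ell)^2\ge A_\ell$$
for every $j$. For a detour from $\infty$, take $b=b_N=y/W$. Then (A.11) holds with $j=\infty$ and with the bracket equal to $1/W$. In that case we put $\ell=N$ below.

By Lemma 5.1 and the choice of $\rho$, it remains to show
$$E+2w'\sum_{1\le i<j}a^{i-1}b\cdot g_i\ge(2w+\epsilon\gamma)(\ell-1)|b|. \tag{A.12}$$
Both terms on the left are nonnegative. We may therefore assume $E\le2\gamma\ell|b|=O(\ell\lambda^2/L^2)$. For $i\le\min\{j,\ell\}$, equation (A.10) and $\ell\lambda\le1/L$ give
$$q_i=a^{-i}(y-W_ib)+O(\sqrt{iE}+i\gamma)=y-i\lambda\theta_\ell+O(\ell\lambda/L). \tag{A.13}$$
By (5.1), also $x_\ell=y-\ell\lambda\theta_\ell+O(\ell\lambda/L)$. If $j<\ell$, we are in the tied case, so $|\theta_\ell|=1$. Then $q_j=x_\ell$ forces $\ell-j=O(\ell/L)$.

Consider the indices $i$ with
$$\ell/\sqrt L\le i\le\ell-\ell/\sqrt L .$$
They include all but at most $2\ell/\sqrt L\le4(\ell-1)/\sqrt L$ of the indices $1,\dots,\ell-1$. For small $t$ they satisfy $i<j$, and (A.13) gives $|q_i-y|<r_0$. In the untied case, this means $g_i=y$. In the tied case, (A.13) also shows that $y-q_i$ is nonzero, with direction within $O(L^{-1/2})$ of $\theta_\ell$.

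In both cases $a^{i-1}b\cdot g_i\ge(1-o(1))|b|$, uniformly over these indices. The left side of (A.12) is therefore at least $(2w'-o(\gamma))(\ell-1)|b|$. Since $2w'=2w+2\epsilon\gamma$, this proves (A.12). ∎

**Proof of Proposition 5.3.** Apply Proposition 3.2. Each element of $\mathcal G_i$ lies in $\mathcal H$ or is one of the *special pairs* $(z_\ell,ax_\ell)$ with $\ell<N$. In the untied case, a pair outside $\mathcal H$ has $\ell=i+1$. Part (a), applied along the points $z_\ell$, gives
$$S_0(y)\le S_1(z_1),\qquad S_1(z_1)\le S_\ell(z_\ell)+H_\ell,\qquad S_1(z_1)\le H_\infty. \tag{A.14}$$

We claim that every $(x,f)\in\mathcal G_0$ other than $(z_1,y)$ satisfies
$$S_1(x)+|y-f|^2\ge S_0(y)+\rho. \tag{A.15}$$
Set $(q_1,f_1)=(x,f)$. Using part (b), choose successively $(q_{i+1},f_{i+1})\in\mathcal G_i$ with
$$S_i(q_i)\ge S_{i+1}(q_{i+1})+|q_i-f_{i+1}|^2 .$$
Stop at the first index $j$ for which $(q_j,f_j)\notin\mathcal H$.

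If this index exists, the pair is special, and we have a detour from some $\ell<N$. Also $S_j=S_\ell$, either because $j=\ell$ or by part (c). By Lemma 5.2, the left side of (A.15) is at least $S_\ell(z_\ell)+H_\ell+\rho$.

If the procedure never stops, the sequence is bounded because $|q_i|^2/C\le S_i(q_i)\le S_1(x)$. It is then a detour from $\infty$, and the left side is at least $H_\infty+\rho$. In both cases (A.14) proves the claim.

Now apply part (b) at a point $z$ near $y$. If the resulting pair is $(z_1,y)$, then $S_0(z)\ge S_0(y)+|z-y|^2$. Otherwise (A.15) and the triangle inequality give
$$\sqrt{S_0(z)}\ge\sqrt{S_0(y)+\rho}-|z-y|.$$
Hence, for some $r\in(0,1/2)$,
$$S_0(z)\ge S_0(y)+r^2\qquad\text{whenever }|z-y|=r .$$

Let $\psi_n$ be a $1$-Lipschitz function equal to $1$ on $B(R_ny,rR_n)$ and to $0$ outside $B(R_ny,rR_n+1)$. By Lemma 2.1, the set $\{\psi_n=0\}$ has probability tending to one under $p^n_{K_n}$. Thus
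$$\operatorname{Var}\psi_n\ge e^{-R_n^2(S_0(y)+o(1))/2},\qquad\int|\nabla\psi_n|^2p^n_{K_n}\le e^{-R_n^2(S_0(y)+r^2-o(1))/2}.$$
The proposition follows with $c=r^2/4$. ∎

**Proof of Theorem 1.3(ii).** We first replace the Borel maps of Section 5.3 by networks, for fixed $K$ and $R$. Each error $F_k-T$ has compact support away from $0$ and is bounded by $(1-\epsilon/2)\gamma|x|$.

By Lusin's theorem, this error is a limit of continuous fields, almost everywhere for both $\mu_0$ and Lebesgue measure. After a cutoff and a projection onto balls, these fields obey the same bound and have compact support away from $0$. Their interpolants on sufficiently fine triangulations obey the bound $\gamma|x|$ and still converge almost everywhere. The resulting drifts are continuous and piecewise affine with finitely many pieces, so they are ReLU networks [2]. Equal maps receive equal approximants, so tied chains remain tied.

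By induction on $k$ and dominated convergence, the laws of the approximating chains converge in total variation. A Poincaré inequality passes to such limits. Hence the supremum $c_K$ of $C_{\rm P}(p_K)$ over admissible ReLU networks also bounds the Poincaré constant of each chain in Section 5.3.

Suppose $c_{K_n}<\infty$ for some sequence $K_n\to\infty$. Choosing $R_n\ge n+c_{K_n}$ contradicts Proposition 5.3. So $c_K=\infty$ for all large $K$.

For the last assertion, let $F^R$ be the tied map at scale $R$. Take $R_n=(n+n_0)!$ with $n_0$ large, and define
$$F=T+\sum_n(F^{R_n}-T).$$
The summands have disjoint supports, so $F$ is admissible. Its invariant law $\pi$ is sub-Gaussian by Lemma 2.1, and we start the chain from $\pi$. After rescaling by $R_n$, the supports of the other summands shrink to $0$ or escape to infinity. They contribute only the pair $(0,0)\in\mathcal H$ to the sets $\mathcal G_i$. The proof of Proposition 5.3 therefore applies unchanged and gives $C_{\rm P}(\pi)\ge e^{cR_n^2}$ along a subsequence. Thus $C_{\rm P}(\pi)=\infty$. ∎
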